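# An Exponential Lower Bound for Clause Learning with Small-Coefficient Inequalities in Satisfiability Modulo Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for satisfiability modulo linear integer arithmetic, SMT($\mathcal{LA}(\mathbb Z)$), create new inequalities, split on them, and learn clauses over them. Interpolation yields lower bounds for such reasoning when the new inequalities do not mix the two sides of the problem, when clauses are short, or when proofs are trees. For long, reusable clauses of mixed inequalities, no superpolynomial lower bound on propositional inputs appears to be known, even with coefficients in $\{-1,0,1\}$.

In this article we prove such a bound. For every $\varepsilon>0$ we give explicit unsatisfiable CNF formulas in $\nu$ variables that need refutations of size $2^{\nu^{\Omega(1)}}$, provided that the literals of the clauses are inequalities over the input variables with coefficients of magnitude at most $\nu^{1/4-\varepsilon}$. Clause length, clause reuse, and the coefficients inside the cutting-plane proofs of theory lemmas are unrestricted. In particular, the bound holds for Krajíček's DAG-like system R(CP) under the same coefficient restriction. The main tool shows that a random point is very unlikely to lie in a polytope and close to many independent facets of it.

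## 1. Introduction

Given an unsatisfiable set of linear inequalities over the integers, a lazy SMT solver refutes it by resolution from the input and from *theory lemmas*, which are clauses proved valid by an arithmetic procedure. With *splitting on-demand* [BNOT06], this procedure may also pass new inequalities to the Boolean engine, which branches on them and uses them in learned clauses.

Much of what is known about these proofs comes from interpolation. Griggio, Le and Sebastiani [GLS12], building on Pudlák [Pud97], extract interpolants with ceilings from resolution proofs whose lemmas have cutting-plane proofs. A lemma's proof may combine the variables of the two sides freely. However, the inequalities passed to the Boolean engine must not be *mixed*, and their solver is modified to ensure this.

Mixed inequalities also obstruct lower bounds. Once they are allowed in clauses, the proofs include the system R(CP) of resolution over linear inequalities [Kra98]. Two restrictions of R(CP) have been analysed. Krajíček [Kra98] obtained lower bounds when both the coefficients and the number of inequalities per clause are small. Gläser and Pfetsch [GP23] obtained lower bounds for tree-like proofs with arbitrary coefficients.

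Neither restriction captures clause learning, since learned clauses can be long and are meant to be reused. On propositional inputs, counting theory lemmas does not help either: polynomially many lemmas suffice to recover the input clauses, and resolution does the rest.

We remove both structural restrictions, and keep a bound on the coefficients that the Boolean engine sees. Refutations are defined in §2.1.

**Theorem 1.1.** *For every $\varepsilon\in(0,1/4)$ there are $\delta>0$ and an explicit infinite family of unsatisfiable CNF formulas, with $\nu$ variables and $O(\nu^2)$ clauses, for which the following holds. Every SMT($\mathcal{LA}(\mathbb Z)$) refutation whose clauses consist of inequalities over the input variables, with coefficients of magnitude at most $\nu^{1/4-\varepsilon}$, has size at least $2^{\nu^\delta}$.*

After the background (§2), we introduce the formulas and a two-player game associated with them (§3). The proof then has two parts.

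First (§4), we develop a restriction technique for conjunctions of inequalities. After most variables are fixed at random, such a conjunction is described by the values of a few linear forms and a list of short forbidden assignments. The failure probability is exponentially small.

Second (§5), we apply this to all clauses of a refutation at once. Each clause can then be tested with little communication, however many mixed literals it has, and an interpolation argument applies to the restricted proof.

We discuss related work in §6 and the remaining limitations in §7.

## 2. Background: SMT($\mathcal{LA}(\mathbb Z)$) proofs

Our notation is as follows.

- We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.
- A *literal* is an inequality $(t\le0)$, where $t$ is a linear term with integer coefficients and an integer constant. Its negation is the literal $(-t+1\le0)$.
- A *clause* $C$ is a set of literals, read as a disjunction. The set $\neg C$ of their negations is read as a conjunction.
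- A CNF formula is identified with the usual inequalities: $0\le v\le1$ for each variable $v$, and $\sum_{v\in P}v+\sum_{v\in P'}(1-v)\ge1$ for each clause with positive variables $P$ and negative variables $P'$.

### 2.1. Refutations

A *cutting-plane refutation* of a set of inequalities derives $(c\le0)$, for a constant $c>0$, by nonnegative linear combination and division with rounding. We use only that each derived line is a linear inequality implied, over the integers, by at most two earlier lines.

**Definition 2.1 (Refutation).** An *SMT($\mathcal{LA}(\mathbb Z)$) refutation* of a set $\varphi$ of inequalities is a DAG of clauses over the variables of $\varphi$. Its root is the empty clause, and each clause $C$ is one of the following:

1. a unit clause from $\varphi$;
2. a *lemma*, given together with a cutting-plane refutation of $\neg C$;
3. a consequence of two premises $C_1\subseteq C\cup\{l\}$ and $C_2\subseteq C\cup\{\neg l\}$, where $l\in C_1$ is the *pivot*.

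Its *size* is the total number of clauses, literal occurrences and cutting-plane lines. It is *$W$-bounded* if every variable coefficient in every literal of a clause has magnitude at most $W$.

Constants and derived cutting-plane lines are not restricted. A splitting lemma $(t\le0)\vee(-t+1\le0)$ has a one-step proof.

**Example 2.2.** On CNF inputs, the following systems are simulated with polynomial overhead.

- *Cutting planes with arbitrary coefficients*, with $W=1$. The whole proof is one lemma.
- *Resolution over DNFs with terms of any length*, with $W=1$. A term is the inequality saying that none of its propositional literals is false.
- *R(CP) with coefficients at most $W$.* To add two inequalities inside clauses, resolve with the lemma $\neg(t_1\le0)\vee\neg(t_2\le0)\vee(t_1+t_2\le0)$. The other rules are treated alike.

### 2.2. Interpolation as communication

We use the communication form of interpolation by monotone real circuits [Sok17, HP18, GGKS20]. Alice has an input $p$ from a finite set $X$, and Bob has an input $y$ from a finite set $Y$.

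**Definition 2.3 (Triangle DAG).** A *triangle* is a set $\{(p,y):A(p)<B(y)\}$, where $A$ and $B$ are real functions. A *triangle DAG* for a search problem is a DAG of out-degree at most two, with a triangle at each node, such that:

1. the root carries $X\times Y$;
2. the triangle of an inner node is covered by those of its children;
3. each leaf has an answer that is correct throughout its triangle.

The intersection of a triangle with a rectangle $X'\times Y'$ is a triangle. Hence a deterministic protocol of $L$ bits can be run from any node at a cost of $O(2^L)$ nodes.

Let $F$ be an unsatisfiable CNF formula. In its *lifted search problem* with table size $g$, Bob has a table of $g$ bits for each variable and Alice has a position in each table. They must find a clause falsified by the indicated bits. We use two published results.

**Theorem 2.4 (Garg, Göös, Kamath and Sokolov [GGKS20]).** *There is an integer constant $\Delta$ such that, if $F$ has $\nu_0$ variables and requires resolution width $w_0$, then every triangle DAG for its lifted search problem with $g=\nu_0^\Delta$ has size $\nu_0^{\Omega(w_0)}$.*

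**Theorem 2.5 (Ben-Sasson and Wigderson [BW01]).** *Let $G$ range over a family of 4-regular expanders with an odd number $h$ of vertices. The CNF formula with one bit per edge, asserting that every vertex has an odd number of incident ones, requires resolution width $\Omega(h)$.*

Such expanders exist for every large odd $h$.

## 3. From formulas to games

### 3.1. The formulas

Let $n$ be odd. The elements of $V=[n]\times[N]$ are called *sites*, and $\{i\}\times[N]$ is *row* $i$. The variable $x_u$ says that site $u$ is selected, and $z_{u,j}$ says that $u$ has label $j\in[n]$.

**Definition 3.1.** The formula $\Phi_{n,N}$ has the following clauses:

1. $\bigvee_{u\text{ in row }i}x_u$, for every $i$;
2. $\bigvee_j z_{u,j}$ and $\neg z_{u,j}\vee\neg z_{u,j'}$, for every $u$ and $j\ne j'$;
3. $\neg x_u\vee\neg z_{u,i}$, for $u$ in row $i$;
4. $\neg x_u\vee\neg x_{u'}\vee\neg z_{u,j}\vee z_{u',i}$, for $u$ in row $i$ and $u'$ in row $j\ne i$.

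There are $\nu=n(n+1)N$ variables and $O(\nu^2)$ clauses. The formula is unsatisfiable, because the labels of one selected site per row would define a perfect matching of $[n]$.

A *selection* $\pi=(u_1,\dots,u_n)$ chooses one site in each row. Together with a *labelling* $\chi\in[n]^V$, it determines a 0/1 assignment satisfying (1) and (2). Put $f(i)=\chi(u_i)$, and call $i$ a *defect* if $f(i)=i$ or $f(f(i))\ne i$. A false clause of type (3) or (4) identifies a defect.

Under this assignment, every literal reads
$$a(\chi)\le\theta,\qquad a(\chi)=\sum_{u\in V}a_u(\chi_u).$$
The threshold $\theta$ may depend on $\pi$, but $a$ does not. We call any such additive function $a$ a *form*. It is *$W$-bounded* if every $a_u$ takes integer values in $[-W,W]$.

### 3.2. The defect game

In the *defect game* with parameters $m$ (odd) and $D$, Alice has $p\in[D]^m$ and Bob has $y\in Y=[m]^{[m]\times[D]}$. They must find a defect of the map $f(i)=y(i,p_i)$.

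**Lemma 3.2.** *Let $h$ be odd and large, $m=5h$ and $D=(2h)^{4\Delta}$. If $X$ contains at least half of $[D]^m$, then every triangle DAG for the defect game on $X\times Y$ has size $2^{\Omega(m)}$.*

*Proof.*

1. **Covering all inputs.** Identify $[D]$ with $\mathbb Z_D$. Translating $p$, and shifting the rows of $y$ accordingly, preserves $f$. A random translate of $X$ contains any given $p$ with probability at least $1/2$. So some $\lfloor m\log D\rfloor+1$ translates cover $[D]^m$. If Alice first names a translate containing her input, we obtain a DAG for the whole game, larger by a factor polynomial in $m$.

2. **Encoding parity constraints.** Consider the lifted search problem for the formula of Theorem 2.5, which has $2h$ variables. Identify $[m]$ with the $h$ vertices and $4h$ half-edges of $G$. Each vertex *owns* itself and its four half-edges. For $i$ owned by $v$, let $p_i$ be Alice's four positions for the edges at $v$.

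   For each such tuple $q\in[D]$, Bob reads the four indicated bits and defines $y(i,q)$ as follows. A half-edge with bit 0 points to the other half of its edge. The remaining elements owned by $v$ are $v$ itself and the half-edges with bit 1. They are paired in a fixed way if their number is even, and point to themselves otherwise.

3. **Recovering a false clause.** The owner of any defect has an even number of incident ones. Its false clause is found with $O(\log h)$ further bits. Theorems 2.4 and 2.5 give the bound. $\square$

## 4. A restriction technique for inequalities

We shall choose a random labelling $\chi^0$ and a small set $I$ of sites, and consider the *cube* of labellings that agree with $\chi^0$ outside $I$. Since a refutation may have exponentially many clauses, each clause must simplify with probability exponentially close to 1.

**Example 4.1.** Let $b(\chi)$ count the sites with label 1, and consider $(b\le N)\wedge(-b\le-N)$. With probability $\Theta(N^{-1/2})$ we have $b(\chi^0)=N$, and then the restricted conjunction depends on every site of $I$. This probability is too large to ignore. However, one query for the *value* of $b$ decides the conjunction.

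In general we allow several such queries. The first task is to bound their number.

### 4.1. Corners are rare

For a form $a$, put $\|a\|^2=\sum_u\operatorname{Var}(a_u)$, where each variance is over a uniform label. Distances between forms refer to this seminorm.

**Definition 4.2 (Corner).** Let $P\subseteq[n]^V$ be defined by a system of inequalities $a(\chi)\le\theta$. A point $\chi\in P$ is a *$(k,r,\Gamma)$-corner* if the system contains inequalities $b_j\le\theta_j$, for $j=1,\dots,k$, such that:

1. $b_j(\chi)\ge\theta_j-2r$;
2. $b_j$ has distance greater than $\Gamma$ from the span of $b_1,\dots,b_{j-1}$.

**Theorem 4.3.** *Suppose that the system has at most $S$ inequalities, all with $W$-bounded forms. Let $r\ge2W$, and let $0<\eta\le1/2$ satisfy*
$$\eta^2|V|\le1,\qquad \eta\Gamma^2\ge128k^3r^2.$$
*Then a uniform labelling is a $(k,r,\Gamma)$-corner with probability at most*
$$2^{20-k}+2(S+1)^k\exp\!\left(-\frac1{2\eta^2|V|}\right).$$

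The first term does not depend on $S$, although there may be $S^k$ choices of inequalities. The idea is that a corner can be pushed out of $P$ in $2^k$ distinguishable ways, and there is not enough room outside $P$ for this to happen often.

*Proof.* Assume $P\ne\emptyset$. Put $\mu=1/(2kr)$, and call a *tilt* any form $v$ that is $\mu$ times a sum of at most $k$ forms of the system. For every tilt, site and pair of labels,
$$|v_u(c)-v_u(c')|\le W/r\le1/2.\tag{4.1}$$

1. **Typical points.** Define
$$\Lambda_v(\chi)=\sum_u\mathbb E_c\sinh\bigl(v_u(c)-v_u(\chi_u)\bigr),$$
where $c$ is a uniform label. For uniform $\chi$ the summands are independent and lie in $[-1,1]$. They have mean zero because $\sinh$ is odd. Call $\chi$ *typical* if $|\Lambda_v(\chi)|\le1/\eta$ for every tilt $v$. There are at most $(S+1)^k$ tilts, so Hoeffding's inequality bounds the fraction of atypical points by the second term in the statement.

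2. **An averaging identity.** Let $Q(\chi,\chi')$ be the probability of obtaining $\chi'$ from $\chi$ by independently resampling each label with probability $\eta$. This kernel is symmetric and positive. Put
$$\omega(\chi')=\sum_{\tilde\chi\in P}Q(\chi',\tilde\chi),\qquad J(\chi)=\sum_{\chi'}\frac{Q(\chi,\chi')}{\omega(\chi')}.$$
By symmetry,
$$\sum_{\chi\in P}J(\chi)=n^{|V|}.\tag{4.2}$$
It therefore suffices to prove $J(\chi)\ge2^{k-20}$ at every typical corner. Fix such a corner, with forms $b_1,\dots,b_k$. From now on $v$ ranges over the $2^k$ tilts $\mu\sum_{j\in T}b_j$ with $T\subseteq[k]$.

3. **Tilted kernels.** For any form $a$, put
$$Z_a(\chi)=\sum_{\chi'}Q(\chi,\chi')e^{a(\chi')-a(\chi)},\qquad Q_a(\chi')=\frac{Q(\chi,\chi')e^{a(\chi')-a(\chi)}}{Z_a(\chi)}.$$
Thus $Q_a$ is a product distribution. By condition (1) of Definition 4.2, every $\tilde\chi\in P$ satisfies $v(\tilde\chi)\le v(\chi)+1$. Bounding the indicator of $P$ by $e^{1+v(\chi)-v(\tilde\chi)}$ gives
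$$\omega(\chi')\le e^{1+v(\chi)-v(\chi')}Z_{-v}(\chi').$$
Consequently,
$$\frac{Q(\chi,\chi')}{\omega(\chi')}\ge e^{-1}\,\frac{Z_v(\chi)}{Z_{-v}(\chi')}\,Q_v(\chi').\tag{4.3}$$

4. **The normalising factors nearly cancel.** We have $Z_v(\chi)=\prod_u(1+\eta\,\xi^v_u(\chi_u))$, where
$$\xi^v_u(c')=\mathbb E_c\,e^{v_u(c)-v_u(c')}-1\in[-1,1].$$
Also $\sum_u(\xi^v_u-\xi^{-v}_u)(\chi_u)=2\Lambda_v(\chi)$. Let $\mathcal B$ consist of the labellings that differ from $\chi$ at no more than $4\eta|V|$ sites. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, every $\chi'\in\mathcal B$ satisfies
$$\ln\frac{Z_v(\chi)}{Z_{-v}(\chi')}\ge2\eta\Lambda_v(\chi)-\eta^2|V|-2\eta\cdot4\eta|V|\ge-11.$$
As (4.3) holds for every $v$,
$$J(\chi)\ge e^{-12}\sum_{\chi'\in\mathcal B}\max_vQ_v(\chi').\tag{4.4}$$
By (4.1), each label changes under $Q_v$ with probability at most $e^{1/2}\eta<2\eta$. Markov's inequality gives $Q_v(\mathcal B)\ge1/2$.

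5. **Distinct tilts barely overlap.** Let $v,v'$ come from distinct subsets of $[k]$. Condition (2), applied to the largest index where the subsets differ, gives $\|v-v'\|>\mu\Gamma$.

   Put $\psi(\lambda)=\ln Z_{v+\lambda(v'-v)}(\chi)$ for $\lambda\in[0,1]$. Then $\psi''(\lambda)$ is the variance of $v'-v$ under $Q_{v+\lambda(v'-v)}$. By (4.1), this product distribution gives every label at every site probability at least $\eta/(2n)$. Hence $\psi''\ge\eta\|v-v'\|^2/2$, and
$$\sum_{\chi'}\min(Q_v,Q_{v'})\le\sum_{\chi'}\sqrt{Q_vQ_{v'}}=e^{\psi(1/2)-(\psi(0)+\psi(1))/2}\le e^{-\eta\mu^2\Gamma^2/16}\le e^{-2k}.$$

6. **Conclusion.** Nonnegative numbers satisfy $\max_it_i\ge\sum_it_i-\sum_{i<j}\min(t_i,t_j)$. So the sum in (4.4) is at least
$$2^{k-1}-\tfrac12\,4^ke^{-2k}\ge2^{k-2}.$$
Since $e^{12}<2^{18}$, we obtain $J(\chi)\ge2^{k-20}$. $\square$

### 4.2. From inequalities to short assignments

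Away from corners, all nearly tight forms are close to the span of a few of them. Integrality turns this approximate dependence into an exact one.

Fix $K$ and $\Gamma$. Suppose that an integer-valued form $a$ is within distance $\Gamma$ of the span of a tuple $\mathbf b=(b_1,\dots,b_{k'})$. Choose a decomposition
$$a=\sum_j\lambda_jb_j+a^\perp,\qquad\|a^\perp\|\le\Gamma,$$
depending only on $(a,\mathbf b)$. A site $u$ is *heavy* for $(a,\mathbf b)$ if $\max a^\perp_u-\min a^\perp_u>1/(2K)$.

**Lemma 4.4.** *There are at most $8nK^2\Gamma^2$ heavy sites. On any cube with $|I|=K$, the value $a(\chi)$ is determined by $\mathbf b(\chi)$ and the labels of the heavy sites in $I$.*

*Proof.* A function on $[n]$ with two values at distance $d$ has variance at least $d^2/(2n)$. Each heavy site therefore contributes more than $1/(8nK^2)$ to $\|a^\perp\|^2$, which proves the first claim.

If two points of the cube agree on $\mathbf b$ and on the heavy sites, their values of $a$ differ by at most $K/(2K)<1$. Both values are integers, so they are equal. $\square$

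### 4.3. Switching

Short assignments are handled by a variant of the switching lemma for matchings [PBI93, KPW95]. We prove it by Razborov's encoding method [Raz95, Bea94].

Fix a selection $(u_1,\dots,u_n)$, and a set $I$ that contains it and has $N_0$ sites in each row.

**Definition 4.5 (Patterns and restrictions).** A *pattern* is a partial labelling $\alpha$ of $I$ such that $\alpha(u_i)=j$ implies $j\ne i$ and $\alpha(u_j)=i$. Its *items* are its matched pairs of rows and its labelled unselected sites. Two patterns *conflict* if they give different labels to some site.

An *$(m,D)$-restriction* is a pattern with exactly $m$ unmatched rows and exactly $D-1$ unlabelled unselected sites of $I$ in each row.

**Definition 4.6 (Run).** Fix an ordered list of patterns, called *terms*. A *run of length $R$* from a restriction $\rho$ consists of patterns $\rho=\alpha_0\subseteq\dots\subseteq\alpha_{R-1}$ and terms $\tau_1,\dots,\tau_R$ such that:

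1. $\tau_j$ is the first term that does not conflict with $\alpha_{j-1}$;
2. $\sigma_j=\tau_j\setminus\alpha_{j-1}$ is nonempty;
3. for $j<R$, the pattern $\alpha_j$ labels all sites of $\sigma_j$, and every item of $\alpha_j\setminus\alpha_{j-1}$ contains a site of $\sigma_j$.

**Lemma 4.7.** *Suppose that every term has at most $w$ items, that $m\le n/2$ is odd, that $D\le N_0/2$, and that*
$$4w\left(\frac{m^4}{n}+\frac{Dn^3}{N_0}\right)\le\frac12.$$
*Then a uniform $(m,D)$-restriction has a run of length $R$ with probability at most $2^{1-R}$.*

*Proof.* Choose one run for each restriction that has one. The $\sigma_j$ are patterns whose domains are disjoint from each other and from that of $\rho$. Hence $\rho'=\rho\cup\sigma_1\cup\dots\cup\sigma_R$ is a pattern.

1. **Encoding.** Record $\rho'$ and list the items of $\sigma_1,\dots,\sigma_R$ in order. For an item of $\sigma_j$, record its position in $\tau_j$, whether it is the last item of $\sigma_j$, and, if $j<R$, the labels that $\alpha_j$ gives to its sites.

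2. **Decoding.** Suppose we know $\rho'_j=\alpha_{j-1}\cup\sigma_j\cup\dots\cup\sigma_R$, as we do for $j=1$. The first term not conflicting with $\rho'_j$ is $\tau_j$, because earlier terms conflict with $\alpha_{j-1}$ and $\tau_j\subseteq\rho'_j$. The record identifies $\sigma_j$ and, for $j<R$, also $\alpha_j\setminus\alpha_{j-1}$. This yields $\rho'_{j+1}$. Finally, deleting all the $\sigma_j$ from $\rho'$ recovers $\rho$.

3. **Size of the record.** An unselected site needs one of at most $2wn$ records. For a pair in $\sigma_j$, each new partner is a row of $\sigma_j$ or a row unmatched in $\rho'_j$. The decoder knows this set of at most $m$ rows once it has read the positions. So a pair needs one of at most $2wm^2$ records.

4. **Counting.** Reducing the number of unmatched rows from $q\le m$ to $q-2$ multiplies the number of patterns by
$$\frac{q(q-1)}{n-q+2}\le\frac{2m^2}{n}.$$
Reducing the number of unlabelled unselected sites in a specified row from $q<D$ to $q-1$ multiplies it by
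$$\frac{qn}{N_0-q}\le\frac{2Dn}{N_0}.$$
Each listed item is either a pair or a site in one of $n$ rows. Summing over these choices, the fraction of restrictions encoded with exactly $t$ items is at most
$$\left(2wm^2\cdot\frac{2m^2}{n}+n\cdot2wn\cdot\frac{2Dn}{N_0}\right)^t\le2^{-t}.$$
A run has $t\ge R$ items, and summing over $t$ finishes the proof. $\square$

## 5. From refutations to triangle DAGs

Fix $\varepsilon\in(0,1/4)$ and put $\kappa=\lceil2/\varepsilon\rceil$. For large odd $h$, take $m$ and $D$ as in Lemma 3.2, and set
$$n=m^5,\qquad N_0=Dn^4,\qquad K=nN_0,\qquad N=K^{4\kappa},\qquad W=K^{\kappa-4}.$$
All of these are polynomially bounded in $m$. Since $\nu\le K^{4\kappa+1}$ and $4\kappa\varepsilon\ge8$, we have $\nu^{1/4-\varepsilon}\le W$.

Put $s=\lfloor m^{1/4}\rfloor$. **Suppose that $\Phi_{n,N}$ has a $W$-bounded refutation of size at most $S=2^s$.** Let $\mathcal F$ be the set of forms of the literals in the conjunctions $\neg C$, for all its clauses $C$. Thus $|\mathcal F|\le S$. Set
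$$k=2s,\qquad w=3s^2,\qquad r=2WK,\qquad R=4s\lceil\log(2r+1)\rceil,$$
$$\Gamma^2=\frac{N}{16K^3},\qquad\eta=\frac1{K\sqrt{nN}}.$$

For large $m$ the hypotheses of Theorem 4.3 hold. Indeed, $\eta^2|V|=K^{-2}$ and
$$\eta\Gamma^2\ge\frac{\sqrt N}{16K^5}\ge\frac{512k^3\sqrt N}{K^6}=128k^3r^2.$$
The hypotheses of Lemma 4.7 also hold, since its displayed expression equals $4w(1/m+1/n)=o(1)$.

### 5.1. Restricting all clauses at once

We make the following uniform random choices.

1. In each row $i$, choose a set $I_i$ of $N_0$ sites, an injection $\iota_i:[D]\to I_i$, and an index $p_i\in[D]$. Put $I=\bigcup_iI_i$, and let $\pi$ select $u_i=\iota_i(p_i)$.
2. Choose a labelling $\chi^0\in[n]^V$.
3. Choose a matching of the rows that leaves a set $M$ of $m$ rows unmatched. Choose labels for the sites of $I$ outside the images of the $\iota_i$.

Step 3 defines a pattern $\rho$. Conditional on $(I,\pi,\chi^0)$, it is a uniform $(m,D)$-restriction. Let $\mathcal C$ be the cube of labellings that agree with $\chi^0$ outside $I$. Since $|I|=K$, we have $|a(\chi)-a(\chi^0)|\le r$ for all $a\in\mathcal F$ and $\chi\in\mathcal C$.

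**Few directions.** Call a clause $C$ *settled* if some literal $a\le\theta$ of $\neg C$ has $a(\chi^0)>\theta+r$. That literal is false throughout $\mathcal C$.

If $C$ is not settled, call a literal $a\le\theta$ of $\neg C$ *critical* if $a(\chi^0)>\theta-r$. All other literals of $\neg C$ are true throughout $\mathcal C$. Scan the critical literals in a fixed order, keeping a form whenever its distance from the span of those already kept exceeds $\Gamma$. Let $\mathbf b_C$ be the resulting tuple. Every critical form is within distance $\Gamma$ of its span.

- **(G1)** For every unsettled $C$, the tuple $\mathbf b_C$ has fewer than $k$ forms.

If this fails for $C$, then $\chi^0$ is a $(k,r,\Gamma)$-corner of the system obtained from $\neg C$ by raising each threshold by $r$. That system depends only on $\pi$, which is independent of $\chi^0$. By Theorem 4.3, (G1) fails with probability at most
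$$S\left(2^{20-2s}+2(S+1)^ke^{-K^2/2}\right)=o(1).$$

**Few heavy sites.** Consider all pairs $(a,\mathbf b)$ from $\mathcal F$ such that $\mathbf b$ has fewer than $k$ forms and $a$ is within distance $\Gamma$ of their span.

- **(G2)** Each such pair has at most $w$ heavy sites in $I$.

By Lemma 4.4, a pair has at most $8nK^2\Gamma^2=N/(2N_0)$ heavy sites, and these do not depend on $I$. Any $w$ specified sites all lie in $I$ with probability at most $(N_0/N)^w$. Hence (G2) fails with probability at most $kS^k2^{-w}=o(1)$.

**Short runs.** Assume (G1) and (G2). Fix an unsettled clause $C$, and a value $\beta$ of $\mathbf b_C$ on $\mathcal C$. There are at most $(2r+1)^k$ such values.

For a critical literal $l$ with form $a$, let $H_l$ be the set of heavy sites of $(a,\mathbf b_C)$ in $I$. A labelling $\tau$ of $H_l$ is *$(l,\beta)$-bad* if some $\chi\in\mathcal C$ extends $\tau$, has $\mathbf b_C(\chi)=\beta$, and falsifies $l$. By Lemma 4.4, every $\chi\in\mathcal C$ with the first two properties then falsifies $l$.

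If a bad labelling is contained in a pattern, take the smallest such pattern. It is obtained by adding the reverse label of each matched pair, and has at most $w$ items. Let $\mathcal L(C,\beta)$ list all these patterns in a fixed order, each tagged with its literal $l$. This list is determined by $C$, $\beta$ and $(I,\pi,\chi^0)$.

- **(G3)** No list $\mathcal L(C,\beta)$ has a run of length $R$ from $\rho$.

By Lemma 4.7, applied conditionally on $(I,\pi,\chi^0)$, this fails with probability at most $S(2r+1)^k2^{1-R}=o(1)$.

Call an outcome *good* if it satisfies (G1)–(G3). For large $m$ we can fix $M$ and all the $\iota_i$ so that the conditional probability of a good outcome is at least $1/2$. The vector $(p_i)_{i\in M}$ is still uniform. Therefore the set $X\subseteq[D]^M$ of vectors that extend to a good outcome contains at least half of $[D]^M$. For each $p\in X$, fix one such outcome.

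### 5.2. Testing a clause

Alice and Bob now play the defect game on $X\times Y$, with $M$ in place of $[m]$. Alice uses the good outcome fixed for her input. Together their inputs define a labelling $\chi\in\mathcal C$:

- for $i\in M$, site $\iota_i(q)$ has Bob's label $y(i,q)\in M$;
- sites in the domain of $\rho$ have the labels given by $\rho$;
- the remaining sites of $I$ have label 1;
- sites outside $I$ have the labels given by $\chi^0$.

Below, truth always refers to the assignment $(\pi,\chi)$. Rows outside $M$ are correctly matched, so its defects are exactly the correct answers in the game.

The set of Bob's sites does not depend on Alice's input. She can therefore learn $a(\chi)$ by naming $a\in\mathcal F$ and receiving Bob's part of the sum, using $O(s+\log m)$ bits. She can read a label using $O(\log m)$ bits.

**Algorithm 5.1 (Test of a clause $C$).** Alice proceeds as follows and announces the result.

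1. If $C$ is settled, return a literal witnessing this.
2. Learn $\beta=\mathbf b_C(\chi)$, and set $\alpha=\rho$.
3. Let $\tau$ be the first term of $\mathcal L(C,\beta)$ that does not conflict with $\alpha$. If there is none, return *pass*. If $\tau\subseteq\alpha$, return its literal.
4. Read $\chi$ at the sites of $\tau\setminus\alpha$. For each selected site $u_i$ among them, also read $u_{f(i)}$, and return $i$ if it is a defect.
5. Add the labels read to $\alpha$, and go to step 3.

Passing does not guarantee that $\neg C$ is true. The weaker guarantee in part (2) below is enough.

**Lemma 5.2.** *There is $L=O(s^3\log^2m)$ such that the following hold for every clause $C$ of the refutation.*

1. *The test uses at most $L$ bits. It returns pass, a defect, or a false literal of $\neg C$.*
2. *If the test passes and the players are given a false literal $l\in\neg C$, they can find a defect with at most $L$ further bits.*

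*Proof.*

1. Throughout the algorithm, $\alpha$ is a pattern contained in $\chi$. A literal returned in step 1 is false on all of $\mathcal C$. A literal $l$ returned in step 3 is false because $\chi$ extends an $(l,\beta)$-bad labelling.

   Reaching step 4 $R$ times would give a run of length $R$, contrary to (G3). Each visit reads at most $4w$ labels. With (G1), the total cost is
$$O\bigl(k(s+\log m)+Rw\log m\bigr)=O(s^3\log^2m).$$

2. Since the test passes, $C$ is not settled. So $l$ is critical, and $\chi|_{H_l}$ is $(l,\beta)$-bad. For each selected site $u_i\in H_l$, Alice reads $u_i$ and $u_{f(i)}$. By (G2), these are at most $2w$ labels.

   Suppose none of these rows $i$ is a defect. Then $\chi|_{H_l}$ is contained in a pattern, and the smallest such pattern $\tau$ is contained in $\chi$. This $\tau$ belongs to $\mathcal L(C,\beta)$ and cannot conflict with $\alpha\subseteq\chi$. That contradicts the passing of the test. $\square$

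### 5.3. Proof of Theorem 1.1

Create a node for each clause $C$ and each passing transcript of its test. The node carries the rectangle of inputs that produce this transcript. There are at most $S2^L$ such nodes. The empty clause always passes, which provides the root. From a node for $C$ we continue as follows.

1. **$C$ is derived by resolution with pivot $l$.** The players evaluate $l$. They choose the premise $C'=C_1$ if $l$ is false, and $C'=C_2$ otherwise. Every false literal of $\neg C'$ then belongs to $\neg C$.

   They test $C'$. If it passes, they move to the node of $C'$ for that transcript, whose rectangle contains the current set of inputs. If it returns a defect, they stop. If it returns a false literal, they apply Lemma 5.2(2) to $C$.

2. **$C=\{l\}$ is an input clause.** They evaluate $l$. If it is false, it comes from a clause of type (3) or (4) and identifies a defect. If it is true, they apply Lemma 5.2(2) to the false literal $\neg l$.

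3. **$C$ is a lemma.** Let $(t\le0)$ be a line of its cutting-plane proof. The value of $t$ is a function of Alice's input plus a function of Bob's. So the inputs in the current rectangle for which $t>0$ form a triangle, whatever the coefficients of $t$. Create a node with this triangle for every line.

   The last line is false on the whole rectangle, and a false derived line has a false premise. These nodes therefore lead to a false hypothesis, that is, a false literal of $\neg C$. From there the players apply Lemma 5.2(2).

The result is acyclic, and is a triangle DAG for the defect game on $X\times Y$. Its size is at most
$$S^2\,2^{O(L)}=2^{O(m^{3/4}\log^2m)}.$$
For large $m$ this contradicts Lemma 3.2.

Hence every $W$-bounded refutation of $\Phi_{n,N}$ has size greater than $2^{\lfloor m^{1/4}\rfloor}$. Since $\nu^{1/4-\varepsilon}\le W$ and $\nu\le m^{O(1/\varepsilon)}$, the theorem follows. $\square$

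**Corollary 5.3.** *On the same formulas, DAG-like R(CP) refutations with coefficients of magnitude at most $\nu^{1/4-\varepsilon}$ have size $2^{\nu^{\Omega(1)}}$, with no restriction on the number of inequalities per clause. This includes R(CP) with coefficients in $\{-1,0,1\}$.*

*Proof.* Combine Theorem 1.1 with Example 2.2. $\square$

## 6. Related Work

Pudlák [Pud97] proved lower bounds for cutting planes by monotone real interpolation. Griggio, Le and Sebastiani [GLS12] used his idea to obtain interpolants with ceilings for unbounded integer variables. Step 3 of §5.3 is the communication form of that argument. Robere, Kolokolova and Ganesh [RKG18] formalised SMT solvers as proof systems, with and without new literals.

Krajíček's lower bound for R(CP) [Kra98] tolerates larger coefficients than ours, but needs short clauses. Tree-like R(CP) corresponds to Stabbing Planes [BFI+18]. Lower bounds for it were proved by Fleming et al. [FGI+21] for bounded coefficients, and by Gläser and Pfetsch [GP23] in general. Our theorem does not subsume these results. A recent preprint [ER26] shows that unrestricted R(CP) is polynomially equivalent to its version without rounding. For clauses of linear equations, Raz and Tzameret [RT08] proved a lower bound for a restricted fragment over the integers, and Braun [Bra26] gives one for resolution over parities.

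Selecting one copy of each variable goes back to Raz and McKenzie [RM99]. The encoding in Lemma 3.2 is a local reduction from parity constraints to matchings, of the kind used in [BGIP01]. Lemma 4.7 adapts the known switching argument so that it also covers unselected sites.

Theorem 4.3 and its use on long clauses are the new ingredients. The idea of moving outward from the boundary is taken from Nazarov's bound on Gaussian surface area [Naz03]. Kane [Kan14], and O'Donnell, Servedio and Tan [OST19], bound the boundary of a polytope in the Boolean cube. Those estimates give inverse-polynomial probabilities. A union bound over a whole refutation needs the exponential decay in the number of independent tight inequalities that Theorem 4.3 provides.

## 7. Conclusions

We have proved an exponential lower bound, on propositional inputs, for SMT($\mathcal{LA}(\mathbb Z)$) proofs that combine mixed splits, long learned clauses and arbitrary cutting-plane lemmas. The literals of the clauses must be inequalities over the input variables with coefficients at most $\nu^{1/4-\varepsilon}$.

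The result does not settle R(CP) with arbitrary coefficients, or with coefficients bounded by an arbitrary polynomial. The exponent $1/4$ comes from the two conditions on $\eta$ in Theorem 4.3. Positive equality literals are not covered, because the negation of a clause then need not be convex. New variables and ceilings inside literals are not covered either. Since $\lceil(v_1+v_2)/2\rceil$ is the disjunction of two bits, nested ceilings would let literals refer to arbitrary Boolean circuits.
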